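# Transferring with Fewer Random Features: The Optimal Trade-off Between Q-Bases and Reward Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has pre-trained the Q-functions of $K$ random features can evaluate a new reward by combining them linearly. Chen et al. (2023) analyzed this scheme on finite spaces. For error $\epsilon=\eta/(1-\gamma)$, their theorem asks for $\tilde O(\underline\rho^{-1}\eta^{-2})$ features and $\tilde O(\underline\rho^{-2}\eta^{-4})$ reward samples, where $\underline\rho$ is the smallest sampling probability. We show that, with $N$ state-action pairs, $O(\eta^{-2}\log N)$ features and $O(\underline\rho^{-1}\eta^{-2}\log N)$ samples suffice. Both counts are optimal, and ridge regression cannot attain the first.

Our main result treats arbitrary state spaces, with a concentrability coefficient $C$ in place of $1/\underline\rho$. Up to logarithmic factors, $K\ge\eta^{-2}$ is necessary, and for every such $K$ the minimax number of samples is

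$$\frac{C}{\eta^2}\,\min\Big\{1+\frac{C}{K\eta^2},\ \frac1\eta\Big\}^2 .$$

The lower bound holds for every way of fitting the weights without knowing the policy to be evaluated.

## 1 Introduction

Many control tasks share their dynamics and differ only in their rewards. The RaMP algorithm of Chen, Zhu, Agrawal, Zhang and Gupta [1] exploits this by treating $K$ random functions as rewards and learning a Q-function, called a Q-basis, for each. When a task arrives, it fits the reward by ridge regression on the features and combines the Q-bases with the fitted weights. Each feature costs a Q-basis, and each sample costs a reward label.

The main theorem of [1] bounds these costs. Suppose that the state-action space is finite and that every pair is sampled with probability at least $\underline\rho$. With $n$ samples and $K=\tilde\Omega(\sqrt n)$ features, it gives

$$\|\hat Q_\pi-Q_\pi\|_\infty\le\frac1{1-\gamma}\sqrt{\frac{\inf_{f\in\mathcal H}\mathcal E(f)+\tilde O(n^{-1/2})}{\underline\rho}},$$

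where $\mathcal H$ is the kernel space of the features and $\mathcal E$ is the expected squared loss. The resulting feature count exceeds the number of state-action pairs. Moreover, $\mathcal E$ includes the variance of the reward, so the bound does not vanish for noisy rewards. This leads to our question: *How many random features does reward transfer need, and how many extra samples does it cost to use fewer?*

Our approach is to estimate the reward first and compress it onto the features afterwards. Least squares can concentrate its approximation error on the few states that a policy visits, whereas Monte Carlo compression spreads the error evenly. However, a sample-efficient reward estimate retains much of the label noise, and noise is expensive to compress. We separate the estimate into a part of small norm and a part with bounded coefficients, and compress the two differently. A matching lower bound shows that the resulting trade-off is unavoidable.

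### 1.1 Related Work

Random features were introduced by Rahimi and Recht [2], who also studied uniform approximation by Monte Carlo sampling [3]. Guarantees under the sampling distribution appear in [4, 5, 6], and [1] builds on [4]. Chen, Long and Wu [6] also treat sup-norm learning with the full kernel. Combining value functions linearly goes back to successor features [7].

For kernel methods under distribution shift, Hirshberg, Maleki and Zubizarreta [8] show that lightly regularized kernel ridge regression estimates a shifted mean at the rate $n^{-1/2}$. The bounds of Ma, Pathak and Wainwright [9] give $L^2$ error $\eta$ under the target distribution from $\tilde O(C/\eta^4)$ samples. Long and Han [10] study kernel rewards in RL. These works have no feature budget. Della Vecchia et al. [11] analyze Nyström compression under shift, and Tripuraneni et al. [12] derive high-dimensional asymptotics for random feature ridge regression. Both concern the squared error of particular estimators.

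Amortila, Cao and Krishnamurthy [13] show that least squares amplifies misspecification under shift and that another estimator avoids this. Bickel and Ritov [14] ask when one estimate can be accurate both in norm and for many linear functionals. To our knowledge, the joint minimax complexity in features and samples has not been determined before.

## 2 Preliminaries

**Model.** We consider an MDP with discount $\gamma$ and a standard Borel state-action space $\mathcal X=\mathcal S\times\mathcal A$. Rewards lie in $[-1,1]$ and have mean $r(x)$. The features are $\phi(\cdot;\theta_1),\dots,\phi(\cdot;\theta_K)$, where $\phi$ is measurable, $|\phi|\le1$, and the $\theta_j$ are i.i.d. from a known distribution $p$ on a Euclidean space. For $v\in L^2(p)$, with norm $\|v\|$, put

$$f_v=\int v(\theta)\phi(\cdot;\theta)\,dp(\theta),\qquad \mathcal H=\{f_v\},\qquad \|f\|_{\mathcal H}=\min\{\|v\|:f_v=f\}.$$

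Other bounds on the rewards, features or norms reduce to unit bounds by rescaling. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $[z]_T$ denotes $z$ clipped to $[-T,T]$.

**Q-function estimation.** Weights $w$ define $\hat r=\sum_jw_j\phi(\cdot;\theta_j)$. As in the theorem of [1], the Q-bases are exact, so their combination is

$$\hat Q^H_\pi(x)=\mathbb E_\pi\Big[\sum_{t=1}^H\gamma^{t-1}\hat r(x_t)\,\Big|\,x_1=x\Big].$$

A policy and an initial distribution induce the occupancy $d=(1-\gamma)\sum_{t\le H}\gamma^{t-1}\Pr(x_t\in\cdot)$, a measure of mass at most one. Writing $d(f)=\int f\,dd$, we have

$$(1-\gamma)\big|\mathbb E[\hat Q^H_\pi(x_1)-Q_\pi(x_1)]\big|\le|d(\hat r-r)|+\gamma^H.\tag{1}$$

We set $\eta=(1-\gamma)\epsilon\le1$ and take $H\ge\log(e/\eta)/(1-\gamma)$. Then $|d(\hat r-r)|\lesssim\eta$ gives value error $O(\epsilon)$.

**Problem setup.** We observe $n$ pairs $x_i\sim\rho$ with reward labels $y_i$. They are independent of the features, and i.i.d. unless stated otherwise. A *rule* maps the sample and the features to weights. As in [1], the weights do not depend on the policy being evaluated.

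A measure $d$ of mass at most one is *covered* if $d\le C\rho$, and a policy is covered if its occupancy is. On a finite space, with $\underline\rho=\min_x\rho(x)$ and $C=1/\underline\rho$, every policy is covered from every starting pair.

## 3 Split and Correct: Fitting Rewards with Few Q-Bases

### 3.1 Key Idea: Compress Signal and Noise Differently

Sampling the integral that defines $f_v$ gives error about $\|v\|/\sqrt K$ under any covered occupancy. The coefficient $C$ enters only through a logarithm.

The difficulty is the norm of the estimate. To keep the bias below $\eta$, we run kernel ridge regression with the small penalty $\lambda=\eta^2/C$. Its solution $\hat v$ is the sum of a signal of bounded norm and a noise term of size about $1/(\lambda\sqrt n)$ at every $\theta$. Clipping $\hat v$ just above that size splits it in two. The excess has bounded norm and can be sampled directly. The clipped part is pointwise bounded, which lets a second batch of features cancel most of its sampling error.

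### 3.2 Offline Training and Online Fitting

The offline phase is that of [1], with the same features and Q-bases. Only the fitting of the weights changes. Appendix A specifies three rules.

- **Rule 1**, for finite spaces, fits the averaged labels in the sup norm.
- **Rule 2** performs the split and correction just described.
- **Rule 3** replaces $\hat v$ by an element of the unit ball with nearly the same predictions, and then samples it.

### 3.3 Theoretical Guarantees

We summarize the results for $\|r\|_{\mathcal H}\le1$. Appendix B gives formal versions, which allow misspecified rewards, and all proofs.

**Theorem A (Finite spaces; informal).** *With $N=|\mathcal X|$, the counts*

$$K=O\Big(\frac{\log(N/\delta)}{(1-\gamma)^2\epsilon^2}\Big),\qquad n=O\Big(\frac{\log(N/\delta)}{\underline\rho(1-\gamma)^2\epsilon^2}\Big)$$

*give $\sup_\pi\|\hat Q^H_\pi-Q_\pi\|_\infty=O(\epsilon)$ with probability $1-\delta$. Both are optimal up to constants.*

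**Theorem B (Feature–sample trade-off; informal).** *On general spaces, and up to logarithmic factors, evaluating any given covered policy to error $\epsilon$ requires $K\ge\eta^{-2}$. For such $K$, the minimax sample size is*

$$n^\star(K)=\begin{cases}C/\eta^4,& K\le C/\eta,\\[2pt] C^3/(K^2\eta^6),& C/\eta\le K\le C/\eta^2,\\[2pt] C/\eta^2,& K\ge C/\eta^2.\end{cases}$$

*For all covered policies simultaneously, it is $C/\eta^4$ for every such $K$.*

## 4 Comparison with Ridge Regression

We address two questions: **(1)** How much is gained over [1]? **(2)** Could a sharper analysis of ridge regression give the same gain?

The table omits logarithmic factors. Its third row is what the argument of [1] yields when $C$ replaces $1/\underline\rho$.

| Setting | Method | Features | Samples |
|---|---|---|---|
| Finite, sup norm | [1] | $\underline\rho^{-1}\eta^{-2}$ | $\underline\rho^{-2}\eta^{-4}$ |
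| Finite, sup norm | Rule 1 | $\eta^{-2}$ | $\underline\rho^{-1}\eta^{-2}$ |
| General | Argument of [1] | $C\eta^{-2}$ | $C^2\eta^{-4}$ |
| General, all covered policies | Rule 3 | $\eta^{-2}$ | $C\eta^{-4}$ |
| General, any given covered policy | Rules 2 and 3 | any $K\ge\eta^{-2}$ | $n^\star(K)$ |

In the notation of [1], which hides $\underline\rho$, the number of episodes falls from $\tilde O((1-\gamma)^{-3}\epsilon^{-4})$ to $\tilde O((1-\gamma)^{-1}\epsilon^{-2})$. The approximation term also improves. Rule 1 pays $\|r-f\|_\infty$, which is at most $\sqrt{\mathcal E(f)/\underline\rho}$ and does not contain the reward variance.

The answer to the second question is no. By Theorem 4(iii), ridge regression can need $K\gtrsim\underline\rho^{-1}\eta^{-2}$ even with unlimited noiseless data and the best penalty. Under uniform sampling, changing the rule therefore reduces the dependence on the size of the space from $N$ to $\log N$.

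## 5 Discussion

The number of Q-bases needs to grow only logarithmically with the coverage coefficient. On general spaces, using fewer than $C/\eta^2$ of them costs additional labels, and Theorem B determines how many.

Several limitations remain. Like the theorem we improve, our results concern a given reward and do not include the error of learning the Q-bases. The lower bounds are worst-case over feature families. On general spaces, our upper and lower sample bounds differ by at most the cube of a logarithm. We have not tested the rules empirically.

## References

[1] B. Chen, C. Zhu, P. Agrawal, K. Zhang, A. Gupta. Self-supervised reinforcement learning that transfers using random features. arXiv:2305.17250, 2023.

[2] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[3] A. Rahimi, B. Recht. Uniform approximation of functions with random bases. Allerton, 2008.

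[4] A. Rudi, L. Rosasco. Generalization properties of learning with random features. NeurIPS, 2017.

[5] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.

[6] H. Chen, J. Long, L. Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642.

[7] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[8] D. Hirshberg, A. Maleki, J. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

[9] C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.

[10] J. Long, J. Han. Perturbational complexity by distribution mismatch. arXiv:2111.03469.

[11] A. Della Vecchia, A. Mavakala Watusadisi, E. De Vito, L. Rosasco. Computational efficiency under covariate shift in kernel ridge regression. arXiv:2505.14083.

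[12] N. Tripuraneni, B. Adlam, J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.

[13] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

[14] P. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". Annals of Statistics, 2003.

[15] A. Rudi, G. Canas, L. Rosasco. On the sample complexity of subspace learning. NeurIPS, 2013.

[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. JRSS B, 2017.

[18] S. Eguchi. Task-calibrated random features via influence-based error cancellation. arXiv:2611.07209.

[19] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

---

# Supplementary Materials

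## A Algorithm Pseudocode

Fix a failure probability $\delta\in(0,1)$ and set

$$\delta_0=\delta/20,\qquad L=\log\frac{C}{\eta\delta_0},\qquad\lambda=\frac{\eta^2}C.$$

On $\mathbb R^n$ we use $\langle\alpha,z\rangle_n=\frac1n\sum_i\alpha_iz_i$. A function on $\mathcal X$ is identified with its values at $x_1,\dots,x_n$ when needed. The rules use two operations.

*Clipped sampling.* For $h\in L^2(p)$, let

$$\mathsf M_kh=\frac1k\sum_{j=1}^k[h(\theta_j)]_T\,\phi(\cdot;\theta_j),\qquad T=\|h\|\sqrt{k/L}.$$

*Ridge regression.* For a probability measure $q$ on the parameters, write $f^q_h=\int h(\theta)\phi(\cdot;\theta)\,dq$. For $z\in\mathbb R^n$, let $\mathsf R_{q,\nu}z=f^q_h$, where $h\in L^2(q)$ minimizes $\|f_h^q-z\|_n^2+\nu\|h\|_q^2$.

**Rule 1.**

1. Let $\bar y(x)$ be the average label at $x$, or $0$ if $x$ was not observed.
2. Output weights minimizing $\|\hat r-\bar y\|_\infty$.

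**Rule 2.** Let $k=\lfloor K/2\rfloor$, and let $q$ be the empirical measure of $\theta_{k+1},\dots,\theta_{2k}$. Set $\nu=\lambda+c_1L/k$, with the constant $c_1$ of Section B.2.1.

1. Let $\hat v$ minimize $\|f_v-y\|_n^2+\lambda\|v\|^2$.
2. With $\tau=2\sqrt{L/n}/\lambda$, split it as $h=[\hat v]_\tau$ and $h'=\hat v-h$.
3. Form $\bar f=\frac1k\sum_{j\le k}h(\theta_j)\phi(\cdot;\theta_j)$.
4. Output $\hat r=\mathsf M_kh'+\bar f+\mathsf R_{q,\nu}(f_h-\bar f)$.

**Rule 3.** Let $n'=\lfloor n/2\rfloor$.

1. Compute $\hat v$ as in Rule 2 from the first $n'$ samples, and put $\tilde f=[f_{\hat v}]_1$.
2. Define $\ell(h,x)=(|f_h(x)-\tilde f(x)|-\eta)_+^2$.
3. Start from $v_1=0$. For $i\le n'$, let $v_{i+1}$ be the projection of $v_i-\frac14\nabla\ell(v_i,x_{n'+i})$ onto the unit ball of $L^2(p)$.
4. Output $\hat r=\mathsf M_K\bar v$, where $\bar v=\frac1{n'}\sum_{i\le n'}v_i$.

Each output is a linear combination of the $K$ sampled features.

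## B Detailed Theoretical Results

### B.1 Formal Statements

The first theorem allows arbitrary dependence within an episode. I.i.d. pairs are the case $M=n$.

**Theorem 1.** *Let $|\mathcal X|=N$ and $L_0=\log(4N/\delta)$. Suppose that the $n$ pairs form $M\ge8L_0/\underline\rho$ independent episodes of equal length, and that each pair has marginal $\rho$. Suppose that, given all pairs, the labels are independent with means $r(x_i)$. Then, for any reward, with probability at least $1-\delta$, Rule 1 satisfies*

$$(1-\gamma)\sup_\pi\|\hat Q_\pi^H-Q_\pi\|_\infty\le\min_{f\in\mathcal H}\Big\{\|r-f\|_\infty+5\|f\|_{\mathcal H}\sqrt{\frac{L_0}K}\Big\}+4\sqrt{\frac{L_0}{n\underline\rho}}+\gamma^H .$$

For general spaces, define

$$\Gamma=\frac C{K\eta^2},\qquad\zeta=\min_{\|v\|\le1}\|r-f_v\|_{L^2(\rho)},\qquad\bar\eta=\eta+\sqrt C\,\zeta .$$

**Theorem 2.** *There is an absolute constant $c$ such that the following holds for any reward, any $C\ge1$ and any $K\ge cL/\eta^2$.*

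*(a) Let $n\ge cCL(1+L\Gamma)^2/\eta^2$. For each covered $d$, with probability at least $1-\delta$, Rule 2 satisfies $|d(\hat r-r)|\lesssim\bar\eta$.*

*(b) Let $n\ge cCL/\eta^4$. With probability at least $1-\delta$, Rule 3 satisfies $d(|\hat r-r|)\lesssim\bar\eta$ for all covered $d$.*

For the lower bounds, an *instance* consists of the dynamics, the initial distribution, $\rho$, $\phi$ and $p$. Rules may be randomized and may know the instance. We take $H=\infty$. Our hard instances use absorbing states and stationary policies, so a finite $H$ would only rescale $w$.

Call $(K,n)$ *achievable* if every instance admits a rule such that

$$\Pr\big(|d(\hat r-r)|>\eta\big)\le\delta$$

for every reward with $\|r\|_{\mathcal H}\le1$ and every covered policy. Call it *uniformly achievable* if this holds with the supremum over covered policies inside the probability.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $C\ge3$ and $\eta,\delta\le c_0$, every achievable pair satisfies*

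$$K\gtrsim\frac{\log(1/\delta)}{\eta^2},\qquad n\gtrsim\frac C{\eta^2}\min\Big\{1+\Gamma,\frac1\eta\Big\}^2.$$

*Every uniformly achievable pair also satisfies $n\gtrsim C/\eta^4$.*

**Theorem 4.** *Let $N\ge2$, $\eta\le1/8$ and $\delta\le1/16$. Require that $(1-\gamma)\|\hat Q_\pi-Q_\pi\|_\infty\le\eta$ with probability at least $1-\delta$ for each reward with $\|r\|_{\mathcal H}\le1$. Each of the following holds on some instance with $N$ states and one action.*

*(i) Every rule needs $K\gtrsim\eta^{-2}\log(N/\delta)$, whatever $n$ and $\rho$ are.*

*(ii) For any prescribed $\underline\rho\le1/N$, every rule needs $n\gtrsim\underline\rho^{-1}\eta^{-2}\log(N/\delta)$, whatever $K$ is.*

*(iii) With uniform $\rho$ and noiseless labels, ridge regression on the sampled features needs $K\gtrsim N/\eta^2$, whatever $n$ and the penalty are.*

Theorems 1 and 4 give Theorem A. Theorems 2 and 3, together with (1), give Theorem B.

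### B.2 Deferred Proofs

#### B.2.1 Tools

Besides the Chernoff, Hoeffding and Bernstein inequalities, the upper bounds use three facts.

**Covariance comparison** [15, Lemma 3.6]. Take $m\ge4$ i.i.d. vectors in the unit ball of a separable Hilbert space, with population and empirical second-moment operators $\Sigma$ and $\hat\Sigma$. If $\nu$ is at least a sufficiently large absolute constant times $\log(m/\delta_0)/m$, then with probability at least $1-\delta_0$,

$$\Sigma\preceq2(\hat\Sigma+\nu I).\tag{2}$$

For $\nu\ge\|\Sigma\|$ this is trivial.

Consequently, there is an absolute $c_1\ge4$ such that (2) applies whenever $\nu\ge\lambda$ and $m\ge c_1L/\nu$. Indeed, we may assume $\nu<1$. The ratio $\log(m/\delta_0)/m$ decreases in $m$, and at $m=c_1L/\nu$ its numerator is at most $\log c_1+3L$.

**Nonnegative sums.** Let $Y_i\in[0,4]$ be adapted, with conditional means $\bar Y_i$. Each of

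$$\sum Y_i\le2\sum\bar Y_i+8L,\qquad\sum\bar Y_i\le2\sum Y_i+8L\tag{3}$$

holds with probability at least $1-e^{-L}$. This follows from Markov's inequality and the bound $\mathbb E[e^{\pm Y_i/4}\mid\text{past}]\le\exp((e^{\pm1}-1)\bar Y_i/4)$.

**Sub-Gaussian excess.** Call $Z$ $s$-sub-Gaussian if $\Pr(|Z|>t)\le2e^{-t^2/2s^2}$ for all $t\ge0$. For $\tau\ge2s\sqrt L$,

$$\mathbb E(|Z|-\tau)_+^2\le\int_0^\infty4t\,e^{-(\tau^2+t^2)/2s^2}dt\le4s^2e^{-2L}\le4s^2\lambda\delta_0.\tag{4}$$

The next two lemmas describe the two operations of Appendix A.

**Lemma 5.** *Fix $h\in L^2(p)$, a probability measure $\rho$, and any value $L\ge1$ in the definition of $\mathsf M_k$. With probability at least $1-e^{-L}$, every measure $d\le e^L\rho$ of mass at most one satisfies*

$$d(|\mathsf M_kh-f_h|)\le5\|h\|\sqrt{L/k}.$$

*Proof.* Assume $h\ne0$ and put $D=(k/T)(\mathsf M_kh-f_h)$. Fix $x$, and let $Y_j=[h(\theta_j)]_T\phi(x;\theta_j)/T\in[-1,1]$. Then $\mathbb EY_j^2\le L/k$. Since $(|h|-T)_+\le h^2/(4T)$, we also have $|\mathbb EY_j-f_h(x)/T|\le L/(4k)$.

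The inequality $e^t\le1+t+t^2$ on $[-1,1]$ now gives $\mathbb Ee^{\pm D(x)}\le e^{5L/4}$, so $\mathbb Ee^{|D(x)|}\le e^{2L}$. By Markov's inequality, $\rho(e^{|D|})\le e^{3L}$ with probability at least $1-e^{-L}$. On that event, $|D|\le4L+e^{|D|-4L}$ yields $d(|D|)\le4L+1\le5L$. Multiply by $T/k$. ∎

Write $\phi_x=\phi(x;\cdot)$ and $\phi_d(\theta)=d(\phi(\cdot;\theta))$. For a given $q$, define $S:L^2(q)\to\mathbb R^n$ by $Sh=(f_h^q(x_i))_i$. Its adjoint is $S^*\alpha=\frac1n\sum_i\alpha_i\phi_{x_i}$.

**Lemma 6.** *Let $q$ be independent of the sample, $\nu\ge\lambda$ and $n\ge c_1L/\lambda$. Put $A=S^*S+\nu I$. With probability at least $1-\delta_0$ over the $x_i$,*

$$\|f^q_h\|_\rho^2\le2\langle h,Ah\rangle_q\quad\text{for all }h.\tag{5}$$

*On this event, for each covered $d$, the vector $\alpha=SA^{-1}\phi_d$ and the function $g=\phi_d-\frac1n\sum_i\alpha_i\phi_{x_i}$ satisfy*

$$d(\mathsf R_{q,\nu}z)=\langle\alpha,z\rangle_n\ \text{ for all }z,\qquad\|g\|_q^2+\nu\|\alpha\|_n^2\le2C\nu .$$

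*Proof.* Inequality (5) is (2) for the vectors $\phi_{x_i}\in L^2(q)$. The ridge coefficient is $A^{-1}S^*z$, which gives the identity.

Let $h=A^{-1}\phi_d$. Then $g=\nu h$ in $L^2(q)$, so $\|g\|_q^2+\nu\|\alpha\|_n^2=\nu\langle h,Ah\rangle_q$. Finally,

$$\langle h,Ah\rangle_q^2=d(f_h^q)^2\le C\|f_h^q\|_\rho^2\le2C\langle h,Ah\rangle_q.\qquad∎$$

#### B.2.2 Proof of Theorem 1

The fractions of time that the episodes spend at $x$ are independent, lie in $[0,1]$, and have mean $\rho(x)$. By Chernoff's inequality, every $x$ is observed at least $n\underline\rho/2$ times, except with probability $Ne^{-L_0}$. Conditionally on the pairs, Hoeffding's inequality then gives

$$\|\bar y-r\|_\infty\le2\sqrt{L_0/(n\underline\rho)},$$

except with probability $2Ne^{-L_0}$.

Let $f=f_v$ attain the minimum in the theorem, with $\|v\|=\|f\|_{\mathcal H}$. Apply Lemma 5 with $L=L_0$, the uniform measure on $\mathcal X$, and point masses $d$. It gives $\|\mathsf M_Kv-f\|_\infty\le5\|v\|\sqrt{L_0/K}$, except with probability $e^{-L_0}$. Since $\mathsf M_Kv$ is a candidate in Rule 1,

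$$\|\hat r-r\|_\infty\le\|\mathsf M_Kv-r\|_\infty+2\|\bar y-r\|_\infty .$$

The failure probabilities sum to at most $\delta$. Apply (1) from each starting pair. ∎

#### B.2.3 Proof of Theorem 2

**The kernel estimate.** Both parts start from $\hat v$, computed from $n\ge c_1L/\lambda$ samples. In part (b), read $n'$ for $n$ throughout.

Let $v$ attain $\zeta$, and put $\xi=r-f_v$ and $\varepsilon_i=y_i-r(x_i)$. Given the $x_i$, the variable $\langle\alpha,\varepsilon\rangle_n$ is $(\|\alpha\|_n/\sqrt n)$-sub-Gaussian for each fixed $\alpha$. Since $|\xi|\le2$, inequality (3) gives, except with probability $\delta_0$,

$$\|\xi\|_n\lesssim\zeta+\sqrt{L/n}\lesssim\bar\eta/\sqrt C .$$

Work also on the event of Lemma 6 with $q=p$ and $\nu=\lambda$. Decompose

$$\hat v=v^\circ+z,\qquad v^\circ=A^{-1}S^*(Sv+\xi),\qquad z=A^{-1}S^*\varepsilon=S^*(SS^*+\lambda I)^{-1}\varepsilon .$$

We have $\|A^{-1/2}S^*\|\le1$ and $\|A^{-1/2}\|\le\lambda^{-1/2}$. Hence $\|v^\circ\|\le1+\|\xi\|_n/\sqrt\lambda$. Also, $v^\circ-v=A^{-1}(S^*\xi-\lambda v)$ gives $\|A^{1/2}(v^\circ-v)\|\le\|\xi\|_n+\sqrt\lambda$. With (5), we obtain

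$$\|v^\circ\|\lesssim\bar\eta/\eta,\qquad\|f_{v^\circ}-f_v\|_\rho\lesssim\bar\eta/\sqrt C.\tag{6}$$

The noise satisfies

$$z(\theta)=\langle(SS^*+\lambda I)^{-1}\phi(\cdot;\theta),\varepsilon\rangle_n,\qquad f_z(x)=\langle SA^{-1}\phi_x,\varepsilon\rangle_n.$$

Therefore, given the $x_i$, for every $\theta$ and $x$,

$$z(\theta)\text{ is }\tfrac1{\lambda\sqrt n}\text{-sub-Gaussian},\qquad f_z(x)\text{ is }\tfrac1{\sqrt{\lambda n}}\text{-sub-Gaussian}.\tag{7}$$

**Part (a).** Fix a covered $d$. We bound the three terms in

$$d(\hat r-r)=d(f_{\hat v}-r)+d(\mathsf M_kh'-f_{h'})+d\big(\bar f-f_h-\mathsf R_{q,\nu}(\bar f-f_h)\big).$$

*First term.* Let $\alpha^\circ$ and $g^\circ$ come from Lemma 6 for $(p,\lambda)$. Then

$$d(f_{\hat v}-r)=-\langle g^\circ,v\rangle_p+\langle\alpha^\circ,\xi\rangle_n-d(\xi)+\langle\alpha^\circ,\varepsilon\rangle_n .$$

Here $\|g^\circ\|\le\sqrt2\,\eta$, $\|\alpha^\circ\|_n\le\sqrt{2C}$ and $|d(\xi)|\le\sqrt C\zeta$. The last summand has absolute value at most $2\sqrt{CL/n}\le\eta$, except with probability $2\delta_0$. The first term is thus $O(\bar\eta)$.

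*Second term.* By (4), (7) and $n\lambda\ge1$, we have $\mathbb E\|(|z|-\tau)_+\|^2\le4\delta_0$. So $\|(|z|-\tau)_+\|\le2$, except with probability $\delta_0$. Pointwise,

$$|h'|=(|\hat v|-\tau)_+\le|v^\circ|+(|z|-\tau)_+,$$

and (6) gives $\|h'\|\lesssim\bar\eta/\eta$. The function $h'$ is independent of the features, and $C\le e^L$. Except with probability $\delta_0$, Lemma 5 bounds the second term by $5\|h'\|\sqrt{L/k}\lesssim\bar\eta$.

*Third term.* Apply Lemma 6 to the pair $(q,\nu)$ of Rule 2, and let $\alpha$ and $g$ be as there. The function $g$ is defined for every $\theta$, and $|g|\le1+\sqrt{2C}$. The third term equals

$$d(\bar f-f_h)-\langle\alpha,\bar f-f_h\rangle_n=\frac1k\sum_{j\le k}h(\theta_j)g(\theta_j)-\int hg\,dp.\tag{8}$$

We know that $\|g\|_q^2\le2C\nu$, and we now transfer this bound from $q$ to $p$. Conditionally on the $x_i$, the vectors

$$Z(\theta)=2^{-1/2}\big(\phi(\cdot;\theta),\,(\phi(x_i;\theta))_i\big)\in L^2(\rho)\oplus\mathbb R^n$$

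lie in the unit ball. Since $k\ge c_1L/\nu$, inequality (2) applies to $Z(\theta_{k+1}),\dots,Z(\theta_{2k})$.

Let $u$ be the density of $d$ with respect to $\rho$, so that $\|u\|_\rho^2\le C$. Then $g(\theta)=\sqrt2\,\langle(u,-\alpha),Z(\theta)\rangle$. Inequality (2) holds in all directions at once, so it applies although $\alpha$ depends on $q$. It gives

$$\|g\|_p^2\le2\|g\|_q^2+4\nu(\|u\|_\rho^2+\|\alpha\|_n^2)\le16C\nu .$$

Both $h$ and $g$ are independent of $\theta_1,\dots,\theta_k$, and $|h|\le\tau$. Except with probability $2\delta_0$, Bernstein's inequality bounds the absolute value of (8) by a constant times

$$\tau\sqrt{\frac{C\nu L}k}+\frac{\tau\sqrt CL}k\ \lesssim\ \tau\sqrt C\,\nu=2\sqrt{\frac{CL}n}\,\frac\nu\lambda\ \lesssim\ \sqrt{\frac{CL}n}\,(1+L\Gamma)\ \lesssim\ \eta .$$

The total failure probability is at most $10\delta_0$. This proves (a).

**Part (b).** Let $\mathcal L(h)=\int\ell(h,x)\,d\rho(x)$. Since $|f_v|\le1$, clipping gives $|f_v-\tilde f|\le|f_v-f_{v^\circ}|+|f_z|$. Hence

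$$\mathcal L(v)\le2\|f_v-f_{v^\circ}\|_\rho^2+2\|(|f_z|-\eta)_+\|_\rho^2 .$$

The sample size ensures $1/(\lambda n')\le\eta^2/(4L)$. By (4), (7) and Markov's inequality, the last squared norm is at most $\lambda$, except with probability $\delta_0$. With (6), this gives $\mathcal L(v)\lesssim\bar\eta^2/C$.

Condition on the first half of the sample, and write $\ell_i=\ell(\cdot,x_{n'+i})$. These losses are convex, take values in $[0,4]$ on the unit ball, and satisfy $\|\nabla\ell_i\|^2\le4\ell_i$. Projection is nonexpansive, so

$$\|v_{i+1}-v\|^2\le\|v_i-v\|^2-\tfrac12\big(\ell_i(v_i)-\ell_i(v)\big)+\tfrac14\ell_i(v_i).$$

Summing yields $\sum_i\ell_i(v_i)\le4+2\sum_i\ell_i(v)$. Both inequalities of (3) and convexity now give

$$\mathcal L(\bar v)\lesssim\mathcal L(v)+L/n'\lesssim\bar\eta^2/C .$$

For every $h$ and every covered $d$, Cauchy–Schwarz gives $d(|f_h-\tilde f|)\le\eta+\sqrt{C\mathcal L(h)}$. Use this for $h=\bar v$ and $h=v$, together with $d(|\xi|)\le\sqrt C\zeta$. We obtain $d(|f_{\bar v}-r|)\lesssim\bar\eta$.

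Finally, $\bar v$ is independent of the features and has norm at most one. Lemma 5 gives $d(|\hat r-f_{\bar v}|)\le5\sqrt{L/K}\lesssim\eta$ for all covered $d$. The total failure probability is at most $6\delta_0$. ∎

#### B.2.4 Proof of Theorem 3

The case $N=2$ of Theorem 4(i) and (ii), proved independently below, uses accuracy at only one state. Give that state sampling probability $1/C$ and start there, so that the occupancy is covered. This shows

$$K\gtrsim\eta^{-2}\log(1/\delta),\qquad n\gtrsim C/\eta^2.\tag{9}$$

For the trade-off we use two groups of states. Accuracy on the second group forces $\|w\|_2$ to be small. Accuracy on the first forces it to be large, unless there are many samples.

We need two standard estimates for an $m\times K$ matrix $\Theta$ of independent signs [16]. Gaussian comparison and Chevet's inequality give, for any fixed $W\succeq0$,

$$\mathbb E\|W^{1/2}\Theta\|_{\rm op}\lesssim\sqrt{\operatorname{tr}W}+\sqrt{K\|W\|_{\rm op}}.\tag{10}$$

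Symmetrization and contraction give

$$\mathbb E\sup_{\|w\|_2=1}\big|\|\Theta w\|_1-\mathbb E\|\Theta w\|_1\big|\le4\sqrt{mK}.\tag{11}$$

We also use Khintchine's inequality: a sum $\sum_j\pm a_j$ with independent signs has expected absolute value at least $\|a\|_2/\sqrt2$.

**The instance.** Let

$$b=\lfloor(C-1)/2\rfloor,\quad\beta=16\eta\le\tfrac12,\quad m=\lfloor\beta^{-2}\rfloor,\quad m'=\lceil c_2K/b\rceil,\quad I=n\beta^2/b,$$

where $c_2\ge1$ is a large absolute constant. There are two sets $\mathcal S_1,\mathcal S_2$ of absorbing states, of sizes $m$ and $m'$. The initial distribution gives each set mass $1/2$, spread uniformly. The actions are $0,\pm e_1,\dots,\pm e_b\in\mathbb R^b$. The distribution $\rho$ draws an initial state and a uniform action. Since $2b+1\le C$, every policy is covered.

A feature parameter consists of independent uniform vectors $\theta_s\in\{\pm1\}^b$, one per state, and $\phi((s,a);\theta)=\langle a,\theta_s\rangle$. The $K$ features form sign matrices $\Theta_1\in\{\pm1\}^{mb\times K}$ and $\Theta_2\in\{\pm1\}^{m'b\times K}$.

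Draw independent uniform nonzero actions $\sigma=(\sigma_s)_{s\in\mathcal S_1}$. Set $r(s,a)=\beta\langle a,\sigma_s\rangle$ on $\mathcal S_1$ and $r=0$ on $\mathcal S_2$, with labels in $\{\pm1\}$. Then $r=f_v$ for $v(\theta)=\beta\sum_{s\in\mathcal S_1}\langle\sigma_s,\theta_s\rangle$, and $\|v\|^2=m\beta^2\le1$. The assumed guarantee holds for each reward and policy, so it also holds on average over $\sigma$.

**Step 1: the weights are small.** Consider a policy that plays $0$ on $\mathcal S_1$ and independent uniform nonzero actions $\sigma'_s$ on $\mathcal S_2$. It has $d(r)=0$ and $d(\hat r)=U/(2m')$, where $U=\langle\sigma',\Theta_2w\rangle$. Thus $|U|\le2m'\eta$ with probability at least $1-\delta$.

For large $c_2$, inequalities (10) and (11), with those of Khintchine and Markov, give an event $G$ of probability at least $0.98$ on which

$$\|\Theta_2w\|_1\ge\tfrac12m'b\|w\|_2,\qquad\|\Theta_2w\|_2^2\lesssim m'b\|w\|_2^2\qquad\text{for all }w.$$

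The actions $\sigma'$ are independent of $(w,\Theta_2)$. On $G$, Khintchine's inequality and Cauchy–Schwarz give

$$\mathbb E_{\sigma'}|U|\ge\frac{\|\Theta_2w\|_1}{b\sqrt{2m'}}\gtrsim\sqrt{m'}\|w\|_2,\qquad\mathbb E_{\sigma'}U^2=\frac{\|\Theta_2w\|_2^2}b\lesssim m'\|w\|_2^2 .$$

By the Paley–Zygmund inequality, $|U|\ge c_3\sqrt{m'}\|w\|_2$ with conditional probability at least $c_3$, for an absolute $c_3>0$. Therefore $\Pr(G,\ \|w\|_2>2\eta\sqrt{m'}/c_3)\le\delta/c_3$. For small $c_0$, with probability at least $0.9$,

$$\|w\|_2\lesssim\eta\sqrt{m'}.\tag{12}$$

**Step 2: the posterior is nearly uniform.** If $I>m/4$, then $n\gtrsim C/\eta^4$ and both sample bounds hold. Assume from now on that $I\le m/4$.

Given the sample, the $\sigma_s$ are independent. Let $P_s$ be the posterior of $\sigma_s$, and put

$$\Delta^2=\sum_{s\in\mathcal S_1}\sum_{a\ne0}\Big(P_s(a)-\frac1{2b}\Big)^2 .$$

Fix $s$ and the pairs $x_i$. Let $F_a$ be the law of the labels at $s$ when $\sigma_s=a$, and let $\bar F$ be the average of these laws. Bayes' rule and convexity of $\chi^2$ give

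$$\mathbb E_{\bar F}\sum_a\Big(P_s(a)-\frac1{2b}\Big)^2=\frac1{(2b)^2}\sum_a\chi^2(F_a\|\bar F)\le\frac1{(2b)^3}\sum_{a,a'}\chi^2(F_a\|F_{a'}).$$

Two sign variables with means $t,t'\in[-\frac12,\frac12]$ have $\chi^2$ divergence at most $2(t-t')^2$. Changing $\sigma_s$ changes the mean rewards at $s$ by a vector of squared length at most $8\beta^2$. Each pair at $s$ has sampling probability at most $1/(4mb)$. Since $1+\chi^2$ is multiplicative over independent labels, averaging over the $x_i$ gives

$$\mathbb E\chi^2(F_a\|F_{a'})\le\Big(1+\frac{4\beta^2}{mb}\Big)^n-1\le\frac{8I}m .$$

Summing over $s$, we obtain

$$\mathbb E\Delta^2\le4I/b.\tag{13}$$

**Step 3: small weights cannot correlate with $\sigma$.** Let $\Lambda=1+160I$. Call $(s,a)$ *heavy* if $P_s(a)>\Lambda/b$. A heavy pair satisfies $P_s(a)\le2(P_s(a)-\frac1{2b})$, so

$$\sum_{\rm heavy}P_s(a)\le\frac b\Lambda\sum_{\rm heavy}P_s(a)^2\le\frac{4b\Delta^2}\Lambda .$$

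Let $\tilde\sigma_s=0$ if $(s,\sigma_s)$ is heavy, and $\tilde\sigma_s=\sigma_s$ otherwise. By (13), $\Pr(\tilde\sigma\ne\sigma)\le16I/\Lambda\le0.1$.

Let $W=\mathbb E[\tilde\sigma\tilde\sigma^\top\mid\text{sample}]$, so that $\operatorname{tr}W\le m$. We bound its operator norm by treating the covariance and the mean separately.

- The conditional covariance of $\tilde\sigma$ is block diagonal. Each block is dominated by the conditional second moment of $\tilde\sigma_s$, a diagonal matrix with entries at most $2\Lambda/b$.
- The conditional mean has coordinates $\tilde P_s(e_i)-\tilde P_s(-e_i)$, where $\tilde P_s$ is $P_s$ with its heavy entries set to zero. Zeroing a heavy entry does not increase its distance from $1/(2b)$. The mean therefore has squared norm at most $2\Delta^2$.

Hence $\mathbb E\|W\|_{\rm op}\le2\Lambda/b+2\mathbb E\Delta^2\lesssim(1+I)/b$.

Conditioning further on the features and the rule's own randomness fixes $w$ and leaves the posterior unchanged. The conditional expectation of $|\langle\tilde\sigma,\Theta_1w\rangle|$ is then at most $\|W^{1/2}\Theta_1\|_{\rm op}\|w\|_2$. The matrix $W$ is independent of $\Theta_1$, and $K/b\le m'$. So (10) gives, with $0/0=0$,

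$$\mathbb E\frac{|\langle\tilde\sigma,\Theta_1w\rangle|}{\|w\|_2}\lesssim\sqrt m+\sqrt{m'(1+I)} .$$

By Markov's inequality and the bound on $\Pr(\tilde\sigma\ne\sigma)$, with probability at least $0.8$,

$$|\langle\sigma,\Theta_1w\rangle|\lesssim\|w\|_2\big(\sqrt m+\sqrt{m'(1+I)}\big).\tag{14}$$

**Step 4: conclusion.** The policy that plays $\sigma$ on $\mathcal S_1$ and $0$ on $\mathcal S_2$ has $d(r)=8\eta$ and $d(\hat r)=\langle\sigma,\Theta_1w\rangle/(2m)$. Thus $\langle\sigma,\Theta_1w\rangle\ge14m\eta$ with probability at least $1-\delta$. With positive probability this holds together with (12) and (14), and so

$$\frac m{m'}\lesssim\sqrt{\frac m{m'}}+\sqrt{1+I}.$$

It follows that $1+I\gtrsim(m/m')^2$. Moreover,

$$\frac m{m'}\gtrsim\min\Big\{m,\frac{mb}K\Big\}\gtrsim\min\{\eta^{-2},\Gamma\}.$$

By (9), $I\gtrsim1$. Since $I\asymp n\eta^2/C$, we obtain $n\eta^2/C\gtrsim\min\{1+\Gamma,1/\eta\}^2$.

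**Uniform accuracy.** Let $\hat\sigma$ be the greedy policy for $\hat r$. If all policies are evaluated to within $\eta$, then $\hat\sigma$ has $d(r)\ge6\eta$. It must therefore agree with $\sigma$ on at least three quarters of $\mathcal S_1$. By (13), the expected fraction of agreements is at most

$$\mathbb E\frac1m\sum_s\max_aP_s(a)\le\frac1{2b}+\sqrt{\frac{\mathbb E\Delta^2}m}\le\frac12+2\sqrt{\frac Im}.$$

Hence $\frac34(1-\delta)\le\frac12+2\sqrt{I/m}$. This gives $I\gtrsim m$, that is, $n\gtrsim C/\eta^4$. ∎

#### B.2.5 Proof of Theorem 4

All states are absorbing, so the requirement is $\|\hat r-r\|_\infty\le\eta$. Put $\omega=16\eta^2\le1/4$.

**(i)** Let $m=\lfloor\log_2N\rfloor$, and identify $2^m$ of the states with $\{0,1\}^m$. All features vanish on the remaining states. With probability $\omega$, a feature is the coordinate function $x\mapsto x_j$ for a uniform $j$. Otherwise it is zero.

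Let $v=1/(4\eta)$ on the nonzero features and $v=0$ elsewhere. Then $\|v\|=1$, and $r=f_v$ is given by $r(x)=\frac{4\eta}m\sum_jx_j$.

If $\omega K\le m/4$, then with probability at least $1/2$, at least half of the coordinates are never drawn. At the indicator vector of those coordinates, $\hat r=0$ and $r\ge2\eta$. So $\omega K>m/4$.

Also, all $K$ features are zero with probability $(1-\omega)^K\ge e^{-2\omega K}$, and then the error at the all-ones state is $4\eta$. So $2\omega K\ge\log(1/\delta)$. The two bounds give (i).

**(ii)** Let $\theta$ be uniform on $\{\pm1\}^N$ and $\phi(x;\theta)=\theta_x$. Give $N-1$ "rare" states probability $\underline\rho$ each. Consider the zero reward and the rewards $3\eta\mathbf 1_x$ for rare $x$, with labels in $\{\pm1\}$. All have norm at most one.

Let $E_x$ be the event that $\hat r(x)\ge2\eta$ and $|\hat r|\le\eta$ at the other rare states. These events are disjoint, and each is a failure under the zero reward. So some $E_x$ has probability at most $\delta/(N-1)$ under the zero reward. It has probability at least $1-\delta$ under $3\eta\mathbf 1_x$.

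The KL divergence of the latter sample law from the former is at most $9n\underline\rho\eta^2$. Data processing gives

$$9n\underline\rho\eta^2\ge(1-\delta)\log\frac{N-1}\delta-\log2\gtrsim\log\frac N\delta .$$

**(iii)** Let a feature be a uniform sign vector with probability $\omega$, and zero otherwise. The reward $4\eta\mathbf 1_x$ equals $f_v$ for $v=\phi_x/(4\eta)$, which has norm one.

Let $\Phi$ be the $N\times K$ feature matrix, $D$ the diagonal matrix of empirical frequencies, and $B=D^{1/2}\Phi$. Let $\Pi$ be the orthogonal projection onto the range of $B$. For any penalty $\nu\ge0$, taking the minimum-norm solution when $\nu=0$, ridge regression on this reward returns

$$\hat r(x)=4\eta\,\big[B(B^\top B+\nu I)^{+}B^\top\big]_{xx}\le4\eta\,\Pi_{xx}.$$

Success requires $\Pi_{xx}\ge3/4$. The law of $\Pi$ does not depend on the reward, so summing over $x$ gives

$$\tfrac34(1-\delta)N\le\mathbb E\operatorname{tr}\Pi\le\mathbb E\operatorname{rank}\Phi\le16\eta^2K.\qquad∎$$

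## C Complexity Analysis

Rule 1 is a linear program with $K+1$ variables and $2N$ constraints. Rules 2 and 3 solve a kernel linear system of size at most $n$. Rule 2 adds one ridge regression on $k$ features, and Rule 3 adds one pass of kernel gradient descent.

Rules 2 and 3 also evaluate integrals against the known distribution $p$: the kernel values and, in Rule 2, the $n$ numbers $f_h(x_i)$. We treat these integrals as exact. They make fitting more expensive than in [1], but they require no further labels or Q-bases. After fitting, planning uses only the $K$ weights.

## D Relationship to Existing Work

**Monte Carlo approximation.** Lemma 5 is a clipped version of the sampling argument of [3]. Theorem 1 combines it with classical Chebyshev fitting. Theorem 4(iii) is a random-feature instance of the amplification studied in [13].

**Kernel methods under shift.** Lemma 6 is the duality between ridge regression and balancing weights used in [8]. The sample sizes $C/\eta^2$ and $C/\eta^4$ at the two ends of the trade-off correspond to full-kernel rates in the line of [8, 9]. Our contribution is to find the best sample size at every feature budget, including the intermediate rate $C^3/(K^2\eta^6)$, and to prove the matching lower bound.

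**Variance reduction and online learning.** The correction in Rule 2 is a control variate in the spirit of [17]. Error cancellation for random features is also the subject of [18]. The gradient-descent step in Rule 3 uses the smooth-loss argument of [19].
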